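# A Short Proof of Clustering Consistency for Penalized Regression-based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Kwon, Shen and Pan (2016) bound the probability that $L_0$-constrained likelihood clustering misses the oracle estimator. Their argument rests on the likelihood ratio inequality of Wong and Shen (1995). We prove their theorem from first principles, with a weaker entropy condition and a smaller bound. Each root density is approximated from above by a decreasing sequence of envelopes. After the first step, the increments along this sequence have one sign, so second moments control the only tail that matters. Adaptive truncation, Bernstein's inequality and entropy integrals are then unnecessary, and the theorem follows from Markov's inequality and one union bound. The proof also covers candidates with more clusters than the truth, which the original argument omits.

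**Keywords:** Bracketing entropy, Clustering consistency, Hellinger distance, $L_0$ constraint, Oracle estimator.

## 1. Introduction

Penalized regression-based clustering gives every observation its own centroid and forms clusters by fusing centroids. Hocking et al. (2011) and Lindsten et al. (2011) used convex penalties for this purpose, and Pan et al. (2013) introduced the non-convex method PRclust. For convex penalties, consistency was studied by Radchenko and Mukherjee (2014) in one dimension and by Zhu et al. (2014) for two clusters. Wu et al. (2016, Theorem 2) treated multivariate data with many clusters under an $L_0$ constraint, adapting the feature selection theory of Shen et al. (2012). They obtained a finite-sample error bound, and from it consistency and an oracle property for the Hellinger risk.

Their proof counts the candidate partitions and applies Theorem 1 of Wong and Shen (1995) to each. Most of the work lies in that theorem, which is stated for identically distributed observations and relies on a bracketing inequality for empirical processes. The standard proofs of such inequalities follow Ossiander (1987); see also Pollard (2002) and van de Geer and Lederer (2013). One builds a chain of brackets and stops it, separately at each sample point, when a bracket becomes too wide. One then applies Bernstein's inequality to the truncated links, estimates the discarded parts, and balances the truncation levels against the entropy.

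In this paper, we observe that the chain need not be truncated. If the upper brackets decrease, every link after the first is nonpositive. A sum of independent nonpositive variables has a sub-Gaussian upper tail as soon as it has a second moment, and only upper tails are needed to rule out a large likelihood ratio. We also build the brackets for one centroid at a time, so that a single construction serves all partitions.

The ingredients are known. Decreasing upper brackets appear, followed by truncation, in van de Geer and Lederer (2013, Section 6.1). The one-sided tail bound is in Maurer (2003). Replacing the logarithm by a function bounded below goes back at least to Birgé and Massart (1993) and Wong and Shen (1995). The count of clusters is the idea of Lemma 1 of Wu et al. (2016). We have not seen the first two combined to remove truncation. Everything we use is proved below.

Section 2 gives the assumptions and the theorem, and compares them with the original formulation. Section 3 is a brief discussion. The proofs are in Appendix A.

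## 2. Theory

### 2.1 The Constrained Likelihood Framework

Let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^p$, be densities on $\mathbb R^p$ with respect to a measure $\nu$. We observe independent $x_i\sim f_{\mu_i^*}$, $1\le i\le n$. A vector $\mu\in\Theta^n$ defines a partition $\mathcal C(\mu)$ of $\{1,\dots,n\}$, in which $i$ and $j$ share a cluster when $\mu_i=\mu_j$. Put $K^*=|\mathcal C(\mu^*)|$ and

$$\mathcal L(\mu)=\sum_{i=1}^n\log f_{\mu_i}(x_i),\qquad \mathcal J(\mu)=\sum_{i<j}I(\mu_i\ne\mu_j).$$

Let $\mathcal C$ be any nonrandom family of partitions that contains $\mathcal C(\mu^*)$. The estimator $\hat\mu^{L_0}$ is a global solution of

$$\max_\mu\ \mathcal L(\mu)\quad\text{subject to}\quad \mathcal J(\mu)\le J,\quad \mathcal C(\mu)\in\mathcal C. \tag{1}$$

The oracle estimator $\hat\mu^o$ maximizes $\mathcal L$ subject to $\mathcal C(\mu)=\mathcal C(\mu^*)$. As in Wu et al. (2016), both are taken to exist, and they are identified whenever $\hat\mu^{L_0}$ solves the oracle problem.

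Write $s_\theta=f_\theta^{1/2}$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. The Hellinger distance and its averaged version are given by

$$h^2(\theta,\theta')=\tfrac12\|s_\theta-s_{\theta'}\|^2=1-\int s_\theta s_{\theta'}\,d\nu,\qquad h_a^2(\mu)=\frac1n\sum_{i=1}^nh^2(\mu_i,\mu_i^*).$$

Both lie in $[0,1]$. The set of incorrect candidates and the degree of separation are

$$\mathcal B=\{\mu:\mathcal C(\mu)\in\mathcal C,\ \mathcal C(\mu)\ne\mathcal C(\mu^*),\ \mathcal J(\mu)\le\mathcal J(\mu^*)\},\qquad \mathcal C_{\min}(\mu^*)=\inf_{\mu\in\mathcal B}\frac{h_a^2(\mu)}{|\mathcal C(\mu)|}.$$

A *$t$-bracket* is a list of pairs $(a_i,b_i)_{i\le n}$ of square-integrable functions with $n^{-1}\sum_i\|b_i-a_i\|^2\le t^2$. It *contains* $\mu$ if $a_i\le s_{\mu_i}\le b_i$ pointwise for all $i$. Let $H(t,\epsilon)$ be the logarithm of the least number of $t$-brackets needed to cover $\{\mu:\mathcal C(\mu)=\mathcal C(\mu^*),\ h_a(\mu)\le\epsilon\}$.

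### 2.2 Three Assumptions

Let $d$ be a distance whose spheres are $\nu$-null, such as an $L_q$ distance with Lebesgue measure. Any other $d$ and $\nu$ are allowed if the inequality in (A0) is strict.

**Assumption (A0):** For some integer $m\ge1$, the following holds with positive probability. Every cluster $S$ of every partition in $\mathcal C$ contains $m$ observations whose mean $\bar y$ satisfies $d(\bar y,x_i)\le d(\bar y,x_j)$ for all $i\in S$ and $j\notin S$.

**Assumption (A1):** For some constant $d_0>0$,

$$H(t,\epsilon)\le d_0m\log(n)\log(10\epsilon/t),\qquad \epsilon^2/2^8<t\le\epsilon\le2^{-1/2}.$$

**Assumption (A2):** For some constant $d_1>0$, $\ \mathcal C_{\min}(\mu^*)>d_1m\log(n)/n$.

These correspond to the three assumptions of Wu et al. (2016). Taken literally, the printed assumptions cannot be satisfied, so we state how we read them.

*Entropy.* The printed (A1) has the factor $\log(\epsilon^2/2^8t)$, which is negative on its stated range. Our factor is larger, and we need the bound only for the true partition. The original proof in effect uses the printed formula at $t=\epsilon^2/(10\cdot2^8)$. That instance also implies our (A1), since $H$ is nonincreasing in $t$, and so does the usual local condition with factor $\log(2\epsilon/t)$. Brackets are measured on root densities, as the theorem of Wong and Shen (1995) requires. Such brackets for the joint density would also suffice: by Minkowski's inequality, passing to marginals does not increase their width.

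*Candidate partitions.* The original proof also sums over a nonrandom family whose members are required to satisfy (A0). Our $\mathcal C$ may consist of all partitions, as in the printed definition. In that case, however, (A2) fails for $K^*\ge2$ and the values of $d_1$ below. Indeed, moving one observation from a smallest true cluster to another lowers $\mathcal J$, which shows that $n\mathcal C_{\min}(\mu^*)\le1$. Allowing smaller families gives the theorem its content.

*Averaging.* The printed formula for $h_a$ is $n^{-1/2}\sum_ih(\mu_i,\mu_i^*)$, although the original proof uses $h_a^2\le1$. We use the root mean square. Section 2.4 shows that the error bound is false with the printed formula.

### 2.3 Error Bound and Consistency

**Theorem 1** *Suppose that (A0) to (A2) hold and $J=\mathcal J(\mu^*)$. If $d_1\ge2000(4+3d_0)$, then*

$$P(\hat\mu^{L_0}\ne\hat\mu^o)\le2\exp\{-n\mathcal C_{\min}(\mu^*)/2000\}. \tag{2}$$

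*In particular, let $c_2=4/(27\times1926)$, $c_3=10$ and $c_4=(2/3)^{5/2}/512$. If $d_1>\max\{1/c_2,\,2d_0(\log c_3)/c_4^2\}$, then*

$$P(\hat\mu^{L_0}\ne\hat\mu^o)\le\exp\{-c_2n\mathcal C_{\min}(\mu^*)+(m+1)\log(n)+2\}, \tag{3}$$

*and the following hold as $n\to\infty$.*

*(A) $P(\hat\mu^{L_0}\ne\hat\mu^o)\to0$ and $P(\mathcal C(\hat\mu^{L_0})\ne\mathcal C(\mu^*))\to0$.*

*(B) $E[h_a^2(\hat\mu^{L_0})]=(1+o(1))E[h_a^2(\hat\mu^o)]$ whenever $c_2n\mathcal C_{\min}(\mu^*)+\log E[h_a^2(\hat\mu^o)]\to\infty$.*

Statements (3), (A) and (B) form Theorem 2 of Wu et al. (2016), with the same constants. The model and the quantities $p$, $m$ and $K^*$ may all vary with $n$.

The original proof considers only candidates with at most $K^*$ clusters, but the constraint in (1) does not enforce this. For instance, cluster sizes $(4,4)$ give $\mathcal J=16$, whereas sizes $(6,1,1)$ give $\mathcal J=13$. Our proof treats every number of clusters in the same way.

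### 2.4 Example: Three Uniform Distributions

Let the model consist of the uniform densities on $[0,3]$, on $[10,13]$ and on $[0,1]\cup[10,11]$. Draw $n/2$ observations from each of the first two, and let $\mathcal C$ consist of the true partition and the one-cluster partition. Then (A0) holds with $m=1$, and (A1) holds with $d_0=2$ because $H\le\log9$. Also $\mathcal C_{\min}(\mu^*)$ is a positive constant, so (A2) holds for large $n$. The three assumptions are therefore compatible.

With probability $3^{-n}$, all observations fall in $[0,1]\cup[10,11]$, and then (1) returns one cluster. With the printed formula for $h_a$, the assumptions would still hold, but $n\mathcal C_{\min}(\mu^*)$ would be of order $n^2$. The right side of (3) would then fall below $3^{-n}$ for large $n$.

## 3. Discussion

The usual bracketing argument controls both tails of every link, which is why it truncates. Excluding incorrect clusterings is a one-sided problem, and for decreasing envelopes the required tail follows from $e^y\le1+y+y^2/2$, $y\le0$. We keep a chain of envelopes because, under (A1), a single cover of width about $\epsilon^2$ would cost an extra factor $\log(1/\epsilon)$ in (A2).

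Assumption (A0) serves only to limit the number of possible clusters. Theorem 1 therefore holds for any nonrandom family of partitions built from at most $n^{m+1}$ subsets of the indices. Like the original theorem, it concerns a global solution of the $L_0$ problem, and it makes no claim about the local solutions computed by PRclust.

## Appendix A.

Throughout, $D=d_0m\log n$. Lemma 1 constructs the envelopes, and Lemma 2 is the scalar inequality that replaces truncation.

**Lemma 1.** *Suppose that $K^*\ge2$ and (A1) holds. For $\theta\in\Theta$, let $r=r(\theta)$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\max\{n^{-1/2},\min_ih(\theta,\mu_i^*)\}$, and put $L=L(\theta)=\log_2(32/r)$. There are functions $u_1^\theta\ge u_2^\theta\ge\dots\ge s_\theta$ such that*

*(a) $\|u_l^\theta-s_\theta\|\le2^{-l}r$ for $l\le L$, and $u_l^\theta=u_L^\theta$ for $l>L$;*

*(b) for each $l$, the list $(u_1^\theta,\dots,u_l^\theta)$ takes at most $n^2e^{3l^2D}$ values as $\theta$ varies.*

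**Proof of Lemma 1.** If $\theta$ is a true centroid, take $u_l^\theta=s_\theta$ for all $l$. Otherwise, let $S$ be a smallest cluster among the true clusters whose centroids are within Hellinger distance $r$ of $\theta$, and put $\epsilon=r(|S|/n)^{1/2}$. Either $r\le1/2$, or $r=1$, in which case every true cluster qualifies and $|S|\le n/2$. In both cases $\epsilon\le2^{-1/2}$. Replacing the centroid of $S$ in $\mu^*$ by $\theta$ gives a vector $\mu$ with $\mathcal C(\mu)=\mathcal C(\mu^*)$ and $h_a(\mu)\le\epsilon$.

For $1\le l\le L$, the width $t=2^{-l}\epsilon$ is at least $r\epsilon/32\ge\epsilon^2/32$. So (A1) provides a cover by at most $(10\cdot2^l)^D\le e^{3lD}$ brackets of this width. Fix one such cover for each $(S,r,l)$. Take a bracket in it that contains $\mu$, let $i\in S$ be the first index minimizing $\|b_i-a_i\|$, and put $v_l=b_i$. Then

$$v_l\ge s_\theta,\qquad \|v_l-s_\theta\|^2\le nt^2/|S|=4^{-l}r^2.$$

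Set $u_l^\theta=\min(v_1,\dots,v_l)$ for $l\le L$, and keep the sequence constant afterwards. This gives (a).

There are at most $n(n-1)$ pairs $(S,r)$, and each produces at most $\prod_{j\le l}e^{3jD}\le e^{3l^2D}$ lists. The true centroids add at most $n$ lists. This gives (b). ■

Define $\varphi(a)=a-1$ for $0\le a\le1$ and $\varphi(a)=\log a$ for $a>1$. This function is increasing and 1-Lipschitz, and $\log a\le\varphi(a)\le a-1$.

**Lemma 2.** *Let $a,b\ge0$, $\lambda>0$ and $z=\varphi(b)-\varphi(a)$. If $b\le a$, or if $a=1$ and $\lambda\le1$, then*

$$e^{\lambda z}\le1+\lambda z+\lambda^2(b-a)^2/2.$$

**Proof of Lemma 2.** If $b\le a$, then $b-a\le z\le0$, and we use $e^y\le1+y+y^2/2$ for $y\le0$. Otherwise $a=1<b$, $\lambda\le1$ and $z=\log b>0$. The exponential series then gives

$$e^{\lambda z}-1-\lambda z\le\lambda^2(e^z-1-z)=\lambda^2(b-1-\log b)\le\lambda^2(b-1)^2/2.\qquad■$$

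**Proof of Theorem 1.** If $\mathcal B$ is empty, then $\hat\mu^{L_0}=\hat\mu^o$. We may therefore assume that $\mathcal B$ is nonempty, which forces $n\ge K^*\ge2$. Put $\eta=n\mathcal C_{\min}(\mu^*)/2000$. By (A2) and $d_1\ge2000(4+3d_0)$,

$$\eta\ge(m+3)\log n+3D. \tag{4}$$

*Step 1: the chain.* Fix $\mu\in\mathcal B$ with $k$ clusters. Write $h_i=h(\mu_i,\mu_i^*)$, $r_i=r(\mu_i)$ and $T=\sum_ih_i^2$. The definitions of $\mathcal C_{\min}(\mu^*)$ and $r$ give

$$T\ge2000k\eta\ge1,\qquad \sum_ir_i^2\le\sum_i4(h_i^2+1/n)\le8T. \tag{5}$$

Let $s_i=s_{\mu_i^*}$, so that $s_i(x_i)>0$ almost surely. Put $u_{0i}=s_i$ and $u_{li}=u_l^{\mu_i}$ for $l\ge1$, and define

$$Y_l=\sum_i\varphi\Big(\frac{u_{li}(x_i)}{s_i(x_i)}\Big),\qquad Z_l=Y_l-Y_{l-1},\qquad V_l=\sum_i\|u_{li}-u_{l-1,i}\|^2.$$

Then $Y_0=0$, and each $Y_l$ is integrable because $-1\le\varphi(a)\le a-1$. Let $N=\max_iL(\mu_i)$. Since $u_{Ni}\ge s_{\mu_i}$,

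$$\tfrac12\{\mathcal L(\mu)-\mathcal L(\mu^*)\}\le Y_N=EY_N+\sum_{l=1}^N(Z_l-EZ_l). \tag{6}$$

Lemma 1(a) gives $\|u_{Ni}-s_{\mu_i}\|\le r_i^2/32$. By the Cauchy–Schwarz inequality and (5),

$$EY_N\le\sum_i\Big(\int u_{Ni}s_i\,d\nu-1\Big)\le\sum_i(-h_i^2+r_i^2/32)\le-3T/4. \tag{7}$$

Lemma 1(a) also gives $\|u_{1i}-s_i\|^2\le(r_i/2+\sqrt2h_i)^2\le r_i^2/2+4h_i^2$. As the envelopes decrease, it gives $\|u_{li}-u_{l-1,i}\|\le2^{1-l}r_i$ for $l\ge2$. Hence, by (5),

$$V_l\le32\cdot4^{-l}T,\qquad l\ge1. \tag{8}$$

*Step 2: one link.* Let $\lambda_l=2^{l-6}$. Apply Lemma 2 with $\lambda=\lambda_l$, $a=u_{l-1,i}(x_i)/s_i(x_i)$ and $b=u_{li}(x_i)/s_i(x_i)$. This is allowed because $a=1$ and $\lambda_1\le1$ when $l=1$, while $b\le a$ when $l\ge2$. We have $E(b-a)^2\le\|u_{li}-u_{l-1,i}\|^2$, so independence and $1+y\le e^y$ yield

$$Ee^{\lambda_lZ_l}\le\exp(\lambda_lEZ_l+\lambda_l^2V_l/2).$$

By Markov's inequality, the bound

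$$Z_l-EZ_l\le\frac{\lambda_lV_l}{2}+\frac{2kl^2\eta}{\lambda_l} \tag{9}$$

fails with probability at most $e^{-2kl^2\eta}$.

*Step 3: the union bound.* We first count the possible clusters. A tie in (A0) places $x_j$ on a sphere determined by the other observations, and so has probability zero. Hence there is a sample at which (A0) holds strictly. At that sample, each cluster equals $\{j:d(\bar y,x_j)\le d(\bar y,x_i)\}$, where $\bar y$ is a mean of $m$ observations and $i$ is the member of the cluster farthest from $\bar y$. Thus at most $n^{m+1}$ sets occur as clusters in the nonrandom family $\mathcal C$.

For given $k$ and $l$, inequality (9) depends on $\mu$ only through its $k$ clusters and the first $l$ envelopes of their centroids. By Lemma 1(b) and (4), the number of distinct such inequalities is at most

$$\big(n^{m+1}\cdot n^2e^{3l^2D}\big)^k\le e^{kl^2\eta}.$$

So (9) holds for all $\mu\in\mathcal B$ and all $l\ge1$, outside an event of probability at most

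$$\sum_{k,l\ge1}e^{-kl^2\eta}\le\sum_{k,l\ge1}e^{-(k+l-1)\eta}=\frac{e^{-\eta}}{(1-e^{-\eta})^2}\le2e^{-\eta},$$

where we used $\eta\ge4\log2$.

Outside that event, insert (7), (8) and (9) into (6). Since $\sum_{l\ge1}2^{-l}=1$ and $\sum_{l\ge1}l^22^{-l}=6$, every $\mu\in\mathcal B$ satisfies

$$\tfrac12\{\mathcal L(\mu)-\mathcal L(\mu^*)\}\le-\frac{3T}4+\frac T4+768k\eta<0,$$

by (5). As $\mu^*$ is feasible in (1), it follows that $\hat\mu^{L_0}\notin\mathcal B$. Thus $\hat\mu^{L_0}$ has the true partition. All vectors with that partition are feasible, so $\hat\mu^{L_0}=\hat\mu^o$. This proves (2).

*Step 4: the consequences.* The condition on $d_1$ stated for (3) gives $d_1>13000$ and $d_1>9\cdot10^6d_0$. Therefore $8000+6000d_0<(8/13+1/1500)d_1<d_1$, and (2) applies. It implies (3) because $c_2<1/2000$. By (4), the right side of (2) is at most $2n^{-4}$, which gives (A). Finally, since $0\le h_a^2\le1$,

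$$\big|E[h_a^2(\hat\mu^{L_0})]-E[h_a^2(\hat\mu^o)]\big|\le P(\hat\mu^{L_0}\ne\hat\mu^o)\le2e^{-c_2n\mathcal C_{\min}(\mu^*)}.$$

Under the condition in (B), the right side is $o(E[h_a^2(\hat\mu^o)])$. ■
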